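# The Best Possible Efficiency of Newton-like Methods in Linear and Planar Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Xue, Zhang and Zhong asked how efficient Newton-PCG like methods can be. They showed that reusing a Cholesky factor gives a Brent efficiency of order at least $\ln n/n^3$. We prove a matching upper bound for all methods when moving data has a cost. A method is any program of real arithmetic operations and comparisons, with unlimited storage. Its memory is either a plane, where moving one number to an adjacent cell costs one unit, or a line, where moving $n$ numbers does. Each Hessian entry is delivered to its own fixed cell, an evaluation of the derivatives costs $Q_{Hg}\ge n^2$, and an arithmetic operation has any price in $(0,1]$. For large $n$, the best efficiency that can be guaranteed for a Lipschitz Hessian and a nondegenerate minimizer is $\ln n/(n^3+Q_{Hg}\ln n)$, up to absolute constants. For a random-access machine with $o(n^2)$ registers, on which a gradient costs at least $n^2$ and a Hessian entry costs one unit, we prove that the best efficiency is $o(n^{-2})$. The case of random access with unlimited storage is not settled.

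**Mathematics Subject Classification:** 90C30, 65K05, 65Y20, 68Q17.

**Key words:** Communication complexity, Efficiency coefficient, Newton equation, Preconditioned conjugate gradient method, Unconstrained optimization.

## 1. Introduction

This paper is about the cost of converging rapidly to a local solution $x^*$ of

$$\min f(x),\qquad x\in\mathbb R^n. \tag{1.1}$$

Brent [6] measures a local method by the growth of $\ln(-\ln\|x^k-x^*\|)$ per unit of work. If evaluating the gradient and the Hessian costs $Q_{Hg}$, Newton's method with Cholesky factorization guarantees an efficiency of order $1/(n^3+Q_{Hg})$.

Continuing [8], Deng, Xue, Zhang and Zhong [9] improved on this with Algorithm CF-PCG. In that algorithm, one Cholesky factorization (CF) serves as the preconditioner in several subsequent preconditioned conjugate gradient (PCG) steps. Its guaranteed efficiency is of order at least

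$$\frac{\ln n}{n^3+Q_{Hg}\ln n}. \tag{1.2}$$

Their underlying question was how efficient such methods can be, and they closed by asking about other preconditioners. A guarantee for one algorithm leaves the main possibility open. A better preconditioner, or a better way of updating it, might give quadratic convergence at $O(n^2)$ cost per step.

We exclude this possibility when data movement is charged. For a memory laid out on a line or in the plane, as defined in Section 2, and for $Q_{Hg}\ge n^2$ and large $n$, **no method can guarantee more than a constant multiple of (1.2), and Algorithm CF-PCG attains (1.2)** (Theorem 4.2). The method may use every Hessian entry, remember its whole past and combine its data nonlinearly. Arithmetic may be arbitrarily cheap. We assume no span condition, invariance or stationarity.

The bound carries over to conventional operation counts for methods built from the usual dense matrix operations. These include SSOR, and banded or incomplete Cholesky preconditioners with $O(n)$ entries (Corollary 4.3). We also obtain a weaker, but superquadratic, bound on the cost for random-access machines with $o(n^2)$ registers (Theorem 3.10). Some condition on the machine is necessary for a cubic bound, since with free data movement fast matrix multiplication [14] already beats (1.2).

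Earlier lower bounds on cost are of three kinds.

* *Oracle bounds* count evaluations [7, 16] or matrix-vector products [5, 10]. They do not limit the cost of processing a Hessian that is fully available.
* *Data movement bounds* concern exact matrix problems [12] or algorithms of prescribed form [4]. A Newton-like method needs only approximate solutions, and it holds an increasingly accurate preconditioner.
* *Two-party bounds* are the closest to our argument. Luo and Tsitsiklis [11] showed, under algebraic restrictions on the messages, that computing an entry of $(A+B)^{-1}$ exactly takes $\Omega(n^2)$ real messages. Abelson's rank method [1] gives only $\Omega(n)$. Arjevani and Shamir [3] bounded the progress per round for approximate minimization under a span condition, and treated a single round without it.

Our main tool is Lemma 3.5. It concerns a linear system whose matrix is known in advance to accuracy $\epsilon$. Until two parties have exchanged on the order of $n^2$ numbers, each round of rational messages gains essentially only one factor $\epsilon$, however their two sets of entries are arranged.

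Several other ingredients are borrowed. Differentiating real messages goes back to [1, 11], and the picture of alternating progress is that of [3]. Perturbing a function ever closer to its solution is in the spirit of [7]. Cutting a layout is the standard device of [12, 15], and Lemma 3.8 is a variant of the splitting argument of [2].

We work with the same class of problems as [9].

ASSUMPTION (A1): The Hessian of $f$ satisfies a Lipschitz condition near $x^*$.

ASSUMPTION (A2): The Hessian of $f$ at $x^*$ is positive definite.

Section 2 defines the models, and Section 3 bounds the efficiency of every method in them. Section 4 shows that Algorithm CF-PCG meets the bound on the line and in the plane, and draws consequences. Section 5 records what remains open.

All vector norms are Euclidean. A symmetric matrix used as a variable is identified with the vector of its independent entries.

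## 2. A General Algorithmic Model

Throughout, $\tau\in(0,1]$ is the price of one arithmetic operation.

MODEL GRID$(d,w)$

Every point of $\mathbb Z^d$ is a *cell* with infinitely many real registers. The designer of the method chooses $n^2$ distinct cells $h(i,k)$, $1\le i,k\le n$. These are called *homes* and stay fixed during the run. There are three kinds of instruction.

(a) *Arithmetic* (cost $\tau$). Within one cell, load a real constant, copy a register, apply one of $+,-,\times,/$, or test the sign of a register.

(b) *Transfer* (cost 1). Copy at most $w$ registers of a cell to an adjacent cell.

(c) *Evaluation* (cost $Q_{Hg}\ge1$). Take a point $x$ from any $n$ registers. Write $f(x)$ and $\nabla f(x)$ to any registers, and write each entry $(\nabla^2f(x))_{ik}$ to a register of $h(i,k)$.

We call GRID$(2,1)$ the *plane* and GRID$(1,n)$ the *line*. The plane describes a chip or a processor array. The line describes a computer that sweeps over its matrices while holding a few vectors.

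MODEL RAM$(m)$

There is a single cell with $m\ge n$ registers, and arithmetic is as in (a). An evaluation costs at least $n^2$ and supplies only $f(x)$ and $\nabla f(x)$. A *read* costs 1 and supplies any one entry of the Hessian at the most recent evaluation point.

In either model, a *method* is an arbitrary rule that selects the next instruction from the number of instructions executed and the outcomes of all earlier tests. Initially the registers contain a starting point $x^0$ and zeros. Division by zero ends the run.

DEFINITION 2.1. Let $x^1,x^2,\ldots$ be the successive evaluation points, and let $W_k$ be the total cost up to and including the $k$-th evaluation. Following [6], put

$$\Gamma=\liminf_{k\to\infty}\frac{\ln(-\ln\|x^k-x^*\|)}{W_k},\qquad 
\overline\Gamma=\limsup_{k\to\infty}\frac{\ln(-\ln\|x^k-x^*\|)}{W_k}. \tag{2.1}$$

The numerator is read as 0 when $\|x^k-x^*\|\ge1/e$. Both quantities are $\infty$ if some evaluation point equals $x^*$. Otherwise they are 0 if there are only finitely many evaluations.

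The *best possible efficiency* $\Gamma^*$ is the supremum of the numbers $\gamma$ for which some method has $\Gamma\ge\gamma$ on every $f$ satisfying (A1) and (A2), from all $x^0$ sufficiently near $x^*$.

We shall bound $\overline\Gamma$, so a method loses nothing by making auxiliary evaluations far from $x^*$. The condition $\tau>0$ is needed because free tests would let a method extract and transmit arbitrarily many digits at no cost.

## 3. The Efficiency Analysis of the Model

The aim of this section is to prove Theorems 3.9 and 3.10. Lemmas 3.2–3.5 treat one perturbed linear system shared by two parties. Lemmas 3.6 and 3.7 place a new system of this kind at each of infinitely many scales around $x^*$. Lemma 3.8 finds the two parties inside a machine.

We first fix a set of matrices. Every square submatrix of the Hilbert matrix $F$ is a nonsingular Cauchy matrix. Hence each minor of $I+tF$ is a nonzero polynomial in $t$. Choose a small $t>0$ at which none of these polynomials vanishes, and put $H_0=(I+tF)^{-1}$. Let $\mathcal H$ be a closed ball of symmetric matrices around $H_0$, so small that

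$$\text{every }H\in\mathcal H\text{ has spectrum in }[1/2,2],\text{ and no minor of }H^{-1}\text{ is zero.} \tag{3.1}$$

Let $\theta=(E,b)$ consist of a symmetric $n\times n$ matrix and an $n$-vector. Let $\Theta$ be the cube on which all their entries lie in $[-1,1]$. We give $\Theta$ the uniform probability and write $q=\dim\Theta$.

A *pair* is a two-element subset of $\{1,\ldots,n\}$, and $N=n(n-1)/2$ is the number of pairs. For a set $S$ of pairs, $V(S)$ is their union, and $\mathbb R^S$ is the space of symmetric matrices supported on $S$. We call $S$ *$\ell$-dense* if it is nonempty and each index in $V(S)$ belongs to at least $3\ell$ pairs of $S$.

DEFINITION 3.1. Let $\ell\ge1$ be an integer, and let $S_1,S_2$ be disjoint $\ell$-dense sets. Party 1 owns the variables $\theta_1$, the entries of $E$ in $S_1$. Party 2 owns $\theta_2$, consisting of $b$ and the entries of $E$ in $S_2$. The remaining variables $\theta_0$ are known to both.

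An *admissible protocol with $R$ rounds and degree $D$* consists of such data and a list of messages $\mu_1,\ldots,\mu_T$ with

$$T+n\le\ell^2. \tag{3.2}$$

The list is divided into $R$ consecutive, possibly empty, rounds. Party 1 speaks in the odd rounds and party 2 in the even rounds. A message of party $s$ has the form

$$\mu_t=g_t(\theta_s,\theta_0,\mu_1,\ldots,\mu_{t-1}). \tag{3.3}$$

Here $g_t$ is a quotient of real polynomials of degree at most $D$, and its denominator does not become identically zero under the substitution. The *output* $y(\theta)\in\mathbb R^n$ consists of $n$ of the messages.

The coefficients of the $g_t$ are unrestricted. The first lemma is what allows this. Call a point $\theta$ *$M$-regular* for a rational function $g$ if either $g\equiv0$, or $g$ is defined and nonzero at $\theta$ and

$$\|\nabla g(\theta)\|\le M|g(\theta)|.$$

LEMMA 3.2. *If $g$ is a quotient of polynomials of degree at most $D$, then $\theta\in\Theta$ fails to be $M$-regular for $g$ with probability at most $C/M$, where $C$ depends only on $q$ and $D$.*

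*Proof.* Let $P\not\equiv0$ be a polynomial of degree at most $D$. On almost every line parallel to the $i$-th axis it is a nonzero polynomial with at most $D$ complex roots $z_k$, and

$$|\partial_iP/P|\le\sum_k|\theta_i-z_k|^{-1}.$$

The left side can exceed $M'$ only within distance $D/M'$ of a root. This has probability at most $D^2/M'$. Apply the estimate with $M'=M/(2\sqrt q)$ to the numerator and denominator of $g$, for every $i$. Their zero sets have probability zero. □

LEMMA 3.3. *Let $J$ be a matrix of rational functions with at most $q$ columns. Let $\theta$ be $M$-regular for all its minors, including its entries. For every $\xi\in\ker J(\theta)$ and every direction $\zeta\in\mathbb R^q$ there is a vector $\xi'$ such that*

$$J(\theta)\xi'=(\partial_\zeta J)(\theta)\,\xi,\qquad \|\xi'\|\le2qM\|\zeta\|\,\|\xi\|. \tag{3.4}$$

*Proof.* Let $r$ be the rank of $J(\theta)$. Minors of order greater than $r$ vanish at $\theta$, so by regularity they vanish identically. If $r=0$, take $\xi'=0$.

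Otherwise choose an $r\times r$ submatrix whose determinant $\Delta$ has the largest absolute value at $\theta$. Near $\theta$, the corresponding rows of $J$ span its row space. Extend $\xi$ to a kernel vector $\xi(\cdot)$ near $\theta$ by keeping constant the coordinates outside the chosen columns.

By Cramer's rule, each remaining coordinate is a combination of the constant ones, with coefficients $\pm\Delta'/\Delta$ for minors $\Delta'$ of order $r$. At $\theta$ we have $|\Delta'/\Delta|\le1$, and therefore $\|\nabla(\Delta'/\Delta)\|\le2M$. Differentiating $J(\cdot)\xi(\cdot)=0$ shows that $\xi'=-\partial_\zeta\xi(\theta)$ satisfies (3.4). □

The next lemma says that $\ell^2$ linear conditions cannot stop a dense set of entries from acting on $\ell$ directions.

LEMMA 3.4. *There is $c>0$, depending only on $n$, with the following property. Let $S,S'$ be $\ell$-dense, let $P'$ be the coordinate projection onto $V(S')$, and let $H\in\mathcal H$. Let $v_1,\ldots,v_\ell$ be orthonormal vectors supported on $V(S)$, and let $\mathcal E\subset\mathbb R^S$ be a subspace of codimension at most $\ell^2$. Then the map*

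$$\Phi:\mathcal E^\ell\to\mathbb R^n,\qquad \Phi(\xi_1,\ldots,\xi_\ell)=P'H^{-1}\sum_{i=1}^{\ell}\xi_iv_i \tag{3.5}$$

*has at least $\ell$ singular values not smaller than $c$.*

*Proof.* There are finitely many choices of $\ell,S,S'$ and $\dim\mathcal E$. For each of them, the remaining data range over a compact set on which the singular values are continuous. It is therefore enough to show that the range $U$ of $\Phi$ has dimension at least $\ell$.

The span of the $v_i$ has a basis $\tilde v_1,\ldots,\tilde v_\ell$ with $(\tilde v_i)_{k_j}=\delta_{ij}$ for some distinct indices $k_1,\ldots,k_\ell\in V(S)$. For each $j$, choose a set $I_j$ of $2\ell$ indices that are paired with $k_j$ in $S$ and differ from $k_1,\ldots,k_\ell$. Consider the matrices

$$\xi=\sum_{j=1}^{\ell}\big(z_je_{k_j}^T+e_{k_j}z_j^T\big),\qquad z_j\text{ supported on }I_j .$$

They form a subspace $\mathcal F\subset\mathbb R^S$ of dimension $2\ell^2$, and

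$$\xi\tilde v_i=z_i+\sum_j(z_j^T\tilde v_i)\,e_{k_j}.$$

This vector has at most $3\ell$ nonzero coordinates. Since $|V(S')|>3\ell$, (3.1) shows that $P'H^{-1}$ annihilates no nonzero vector of this kind. Thus $P'H^{-1}\xi\tilde v_i=0$ implies $z_i=0$.

Consequently $\xi\mapsto(P'H^{-1}\xi\tilde v_i)_{i\le\ell}$ embeds $\mathcal F\cap\mathcal E$ in $U^\ell$. As $\dim(\mathcal F\cap\mathcal E)\ge\ell^2$, we obtain $\dim U\ge\ell$. □

We can now prove the main lemma. Its proof shows that any uncertainty about the solution held by one party is passed to the other, reduced only by a factor of about $\epsilon$.

LEMMA 3.5. *For given $n,R,D$ there is a constant $C$ with the following property. Suppose that $\epsilon>0$ and that $H=\bar H+\epsilon E$ lies in $\mathcal H$ for all $\theta\in\Theta$, where $\bar H$ is fixed. Put $u(\theta)=H^{-1}b$. Then the output $y$ of any admissible protocol with $R$ rounds and degree $D$ satisfies*

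$$\Pr\left[\|y-u\|<\frac{\epsilon^R}{(CM)^{R+1}}\right]\le\frac CM\qquad\text{for all }M\ge1. \tag{3.6}$$

*Proof.* A *direction of party $s$* is a vector in $\mathbb R^q$ that changes only $\theta_s$. For any direction $\xi=(\dot E,\dot b)$,

$$H\,du(\xi)=\dot b-\epsilon\dot Eu. \tag{3.7}$$

Let party $s$ speak in round $r$. Define a matrix $J_r(\theta)$, acting on the directions of this party, with two groups of rows.

* The *message rows* are the partial gradients $\partial g_t/\partial\theta_s$ of its messages in rounds $1,\ldots,r$, evaluated at $(\theta_s,\theta_0,\mu_1(\theta),\ldots,\mu_{t-1}(\theta))$.
* The last $n$ rows represent the right side of (3.7).

Consider all minors of the $J_r$, the substituted denominators of the $g_t$, and the components of $y-u$. Their number and degrees are bounded in terms of $n,R,D$. By Lemma 3.2, a point is $M$-regular for all of them with probability at least $1-C/M$. Fix such a point $\theta$. All derivatives below are taken there.

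First, let $Z_r$ be the space of directions of the speaker of round $r$ that annihilate $d\mu_t$ for every message of rounds $1,\ldots,r$. Let $Z_0$ consist of all directions of party 2.

Suppose that a direction $\xi$ of party $s$ annihilates $d\mu_1,\ldots,d\mu_{t-1}$. By the chain rule, $d\mu_t(\xi)$ equals $(\partial g_t/\partial\theta_s)\xi$ if party $s$ sends $\mu_t$, and equals zero otherwise. Induction on $t$ gives two facts.

(i) $Z_r$ is the kernel of the message rows of $J_r$.

(ii) Each $\zeta\in Z_{r-1}$ also annihilates the differentials of the messages of round $r$. All arguments of the message rows of $J_r$ therefore have derivative zero along $\zeta$, and so do those rows.

Second, take $\zeta\in Z_{r-1}$ and a matrix $\xi\in\mathbb R^{S_s}$ that lies in $\ker J_r$ when viewed as a direction with $\dot b=0$. By (ii) and (3.7),

$$(\partial_\zeta J_r)\,\xi=\big(0,\,-\epsilon\,\xi\,du(\zeta)\big).$$

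Lemma 3.3 and (i) give a direction $\xi'$ with

$$\xi'\in Z_r,\qquad du(\xi')=-\epsilon H^{-1}\xi\,du(\zeta),\qquad\|\xi'\|\le2qM\|\zeta\|\,\|\xi\|. \tag{3.8}$$

Third, let $P_r$ be the coordinate projection onto $V(S_{s'})$, where $s'$ is the party due to speak in round $r+1$. Say that $Z_r$ has *width* $\rho$ if there is an $\ell$-dimensional subspace of the range of $P_r$ in which every vector $v$ can be written as

$$v=P_r\,du(\zeta),\qquad\zeta\in Z_r,\qquad\|\zeta\|\le\|v\|/\rho .$$

Taking $\zeta=(0,Hv)$ shows that $Z_0$ has width $1/2$.

Suppose that $Z_{r-1}$ has width $\rho$. Choose an orthonormal basis $v_1,\ldots,v_\ell$ of the corresponding subspace, with representing directions $\zeta_i$ of norm at most $1/\rho$. By (3.2), the space $\mathcal E=\mathbb R^{S_s}\cap\ker J_r$ has codimension at most $\ell^2$ in $\mathbb R^{S_s}$. For $\xi\in\mathcal E$ we have $\xi\,du(\zeta_i)=\xi v_i$, because $\xi$ is supported on $S_s$.

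Given $(\xi_1,\ldots,\xi_\ell)\in\mathcal E^\ell$, apply (3.8) to each $(\xi_i,\zeta_i)$ and add the results. We obtain $\xi'\in Z_r$ with

$$P_r\,du(\xi')=-\epsilon\,\Phi(\xi_1,\ldots,\xi_\ell),\qquad
\|\xi'\|\le\frac{2q\sqrt n\,M}{\rho}\,\|(\xi_1,\ldots,\xi_\ell)\|,$$

where $\Phi$ is the map (3.5) with $P'=P_r$. Use the span of the first $\ell$ left singular vectors of $\Phi$. Lemma 3.4 shows that $Z_r$ has width $c'\epsilon\rho/M$, where $c'=c/(2q\sqrt n)$. By induction, $Z_R$ has width

$$\rho_R=\tfrac12(c'\epsilon/M)^R .$$

Finally, choose $0\ne\zeta\in Z_R$ with $\|du(\zeta)\|\ge\rho_R\|\zeta\|$. The output consists of messages, so $dy(\zeta)=0$. Regularity for the components of $y-u$ gives

$$\rho_R\|\zeta\|\le\|d(y-u)(\zeta)\|\le M\|y-u\|\,\|\zeta\|.$$

Thus $\|y-u\|\ge\rho_R/M$, and (3.6) follows after enlarging $C$. □

Next we construct a random test function. Fix a $C^3$ function $\chi$ on $\mathbb R$ that equals 1 on $(-\infty,1/4]$, equals 0 on $[1,\infty)$, and is a polynomial in between. Let $\nu\ge3$, let $\epsilon_0>0$ be small, and let $(E_j,b_j)$, $j\ge0$, be independent uniform points of $\Theta$. Starting from $H_0$ and $a_0=0$, define

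$$\epsilon_{j+1}=\epsilon_j^\nu,\qquad H_{j+1}=H_j+\epsilon_jE_j,\qquad a_{j+1}=a_j+\epsilon_j^2H_{j+1}^{-1}b_j, \tag{3.9}$$

$$\phi_j(x)=\epsilon_j^3\,\chi(\|z\|^2)\left(\tfrac12z^TE_jz-b_j^Tz\right),\qquad z=\frac{x-a_j}{\epsilon_j}, \tag{3.10}$$

$$f_j(x)=\tfrac12x^TH_0x+\sum_{i<j}\phi_i(x),\qquad f=\lim_{j\to\infty}f_j. \tag{3.11}$$

Let $B_j$ and $B_j'$ be the open balls with centre $a_j$ and radii $\epsilon_j$ and $\epsilon_j/2$.

LEMMA 3.6. *If $\epsilon_0$ is small enough in terms of $n$, the following statements hold for every outcome.*

(1) *All $H_j$ lie in $\mathcal H$, and the closure of $B_{j+1}$ lies in $B_j'$.*

(2) *$f$ has a globally Lipschitz Hessian with values in $\mathcal H$. In particular, (A1) and (A2) hold.*

(3) *Outside $B_j$, the functions $f$ and $f_j$ have the same values, gradients and Hessians.*

(4) *The minimizer $x^*$ of $f$ lies in every $B_j'$.*

*Proof.* We have $H_j-H_0=O(\epsilon_0)$ uniformly, so $H_j\in\mathcal H$. Then $\|a_{j+1}-a_j\|\le2\sqrt n\,\epsilon_j^2$, which proves (1).

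The derivatives of $\phi_j$ of order $k\le3$ are $O(\epsilon_j^{3-k})$. Hence the series converges uniformly with two derivatives, and $\nabla^2f-H_0=O(\epsilon_0)$. The third derivative of $\phi_j$ vanishes outside $B_j\setminus B_j'$, and these shells are disjoint. The Hessians of the $f_j$ therefore have a common Lipschitz constant. This proves (2). Statement (3) follows from the supports of the $\phi_i$.

We claim that $\nabla f_j(x)=H_j(x-a_j)$ on $B_j$. This is true for $j=0$. If it holds for $j$, then on $B_j'\supset B_{j+1}$,

$$\nabla f_{j+1}(x)=H_{j+1}(x-a_j)-\epsilon_j^2b_j=H_{j+1}(x-a_{j+1}).$$

Letting $j\to\infty$ shows that $\nabla f$ vanishes at the common point of the balls. This proves (4). □

Run a method on $f$ from a fixed starting point. Let $t_j$ be the number of the first instruction that is an evaluation at a point of $B_j$, with $t_j=\infty$ if there is none. By Lemma 3.6(3), the run before instruction $t_j$ depends only on the $(E_i,b_i)$ with $i<j$. Fix these, suppose $t_j<\infty$, and write $\theta=(E,b)=(E_j,b_j)$. The register contents just before instruction $t_j$ are then constants.

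Before instruction $t_{j+1}$, all answers are those of $f_{j+1}$. The spheres bounding $B_i$ and $B_i'$, $i\le j$, divide $\mathbb R^n$ into $2j+3$ regions. On each region,

$$f_{j+1}(x)=\pi(x)+\kappa(x)\left(\tfrac12z^TEz-b^Tz\right),\qquad z=\frac{x-a_j}{\epsilon_j}, \tag{3.12}$$

where $\pi$ and $\kappa$ are polynomials of bounded degree that do not depend on $\theta$. Boundary points may be assigned to either adjacent region.

When $t_{j+1}<\infty$, record the test outcomes and the regions of the evaluation points for instructions $t_j,\ldots,t_{j+1}-1$, together with the number of these instructions. A record that occurs for some $\theta$ is called a *branch*. A branch determines the instructions executed and hence has a definite cost. Along it, the point $x$ evaluated at instruction $t_{j+1}$ is a rational function of $\theta$. We call $y=(x-a_j)/\epsilon_j^2$ the *result* of the branch.

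LEMMA 3.7. *Let $Q>0$, let $R,D$ be positive integers, and take $\nu=R+3$. Suppose that, for every $j$ and every choice of the earlier data, the result of each branch of cost at most $Q$ is the output of an admissible protocol with $R$ rounds and degree $D$. Then almost surely*

$$\overline\Gamma\le\frac{\ln(R+3)}{Q}. \tag{3.13}$$

*Proof.* Let $\mathcal A_j$ be the event that $t_{j+1}<\infty$ and that instructions $t_j,\ldots,t_{j+1}-1$ cost at most $Q$. Condition on the earlier data. A branch of cost at most $Q$ has at most $Q/\tau$ instructions, so there are at most $(2j+3)^{1+Q/\tau}$ such branches.

On $\mathcal A_j$, one of them produces a point of $B_{j+1}$. By (3.9), its result satisfies

$$\|y-(H_j+\epsilon_jE)^{-1}b\|<\epsilon_j^{\nu-2}=\epsilon_j^{R+1}.$$

Apply Lemma 3.5 with $M=2^j$. Since $\epsilon_j=\epsilon_0^{\nu^j}$, we have $\epsilon_j\le(C2^j)^{-R-1}$ for all large $j$. For these $j$,

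$$\Pr(\mathcal A_j)\le C\,2^{-j}(2j+3)^{1+Q/\tau}.$$

By the Borel–Cantelli lemma, almost surely there is $j_0$ such that no $\mathcal A_j$ with $j\ge j_0$ occurs.

If some $t_j$ is infinite, all evaluation points have distance at least $\epsilon_j/2$ from $x^*$, and $\overline\Gamma=0$. Otherwise $t_j\to\infty$. An evaluation point $x^k$ whose instruction number lies in $[t_j,t_{j+1})$, with $j>j_0$, satisfies

$$W_k\ge(j-j_0)Q,\qquad\|x^k-x^*\|\ge\epsilon_{j+1}/2 .$$

The numerator in (2.1) is then at most $j\ln\nu+O(1)$, and (3.13) follows. □

It remains to simulate a branch by two parties.

LEMMA 3.8. *Let $K,L$ be positive integers such that*

$$\ell=\left\lfloor\frac{n-1}{12(L+1)^K}\right\rfloor\ge1. \tag{3.14}$$

*Let $Y_1,\ldots,Y_L$ be sets of pairs with $\sum_l|Y_l|\le KN/2$ and $|Y_l|\le N/(4K)$ for each $l$. Then there are a set $A\subset\{1,\ldots,L\}$ with $|A|\le K$ and disjoint $\ell$-dense sets $S_1,S_2$ such that*

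$$S_1\cap Y_l=\emptyset\quad(l\notin A),\qquad S_2\cap Y_l=\emptyset\quad(l\in A).$$

*Proof.* At least $N/2$ pairs lie in at most $K$ of the $Y_l$. There are at most $(L+1)^K$ index sets of size at most $K$. Hence, for some such set $A$, at least $N/(2(L+1)^K)\ge3\ell n$ pairs lie in exactly the $Y_l$ with $l\in A$. Let $S_1$ consist of $3\ell n\le N/4$ of them.

The $Y_l$ with $l\in A$ cover at most $N/4$ pairs. So at least $N/2$ pairs lie outside these sets and outside $S_1$. Let $S_2$ consist of $3\ell n$ of those.

In each $S_s$, whenever an index belongs to fewer than $3\ell$ pairs, delete its pairs, and repeat. Fewer than $3\ell n$ pairs are deleted in all, so what remains is $\ell$-dense. □

Both theorems below simulate an evaluation in the same way. The parties first announce the components of $x$. Party 2 then sends $b$, and each party sends the product of $z$ with its own part of $E$. Both now know $x$, $b$ and $Ez$. By (3.12), both can compute the value and the gradient, and the Hessian entry $(i,k)$ can be computed by any party that knows $E_{ik}$. Thus

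$$\text{an evaluation takes at most }4n\text{ messages and four rounds.} \tag{3.15}$$

In these simulations a branch has at most $Q/\tau$ instructions. The functions $g_t$ therefore have a degree bound $D$ that is independent of $j$ and of the earlier data. Their substituted denominators are not identically zero, since some $\theta$ follows the branch without dividing by zero.

THEOREM 3.9. *For each $d\ge1$ there are constants $C$ and $n_0$ with the following property. Let $n\ge n_0$, $w\ge1$, $Q_{Hg}\ge1$, and put*

$$Q_0=\min\{n^{2+2/d}/w,\ nQ_{Hg}\}.$$

*For a suitable $\nu$, depending only on these parameters, every method in Model GRID$(d,w)$, with any homes and any $\tau\in(0,1]$, almost surely satisfies*

$$\overline\Gamma\le\frac{C\ln n}{Q_0+Q_{Hg}\ln n} \tag{3.16}$$

*on the function (3.11), from every starting point with rational coordinates.*

*Proof.* There are countably many such starting points, so we may fix one. Consider a branch of cost at most $Q$, and put $\lambda=\lfloor(N/32)^{1/d}\rfloor$.

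Tile $\mathbb Z^d$ by cubes with $\lambda$ cells on a side. Consider the translates of this tiling by $(i,\ldots,i)$, $0\le i<\lambda$. Two adjacent cells are separated in exactly one translate. We can therefore choose a translate in which at most $Q/\lambda$ transfers of the branch pass between different cubes.

Each cube contains at most $N/32$ of the $2N$ off-diagonal homes. Collect the cubes containing such homes into groups, closing a group as soon as it has at least $N/32$ of them. This gives at most 65 groups, each with at most $N/16$ off-diagonal homes. Let $Y_l$ be the set of pairs having a home in group $l$, adding empty sets if necessary. Lemma 3.8 applies with $K=4$ and $L=65$. For large $n$ it gives $\ell\ge c_0n$, where $c_0>0$ is absolute.

Party 1 simulates the cubes of the groups in $A$, and party 2 simulates all other cells. Both homes of a pair in $S_s$ belong to party $s$. Hence the owner of $h(i,k)$ always knows $E_{ik}$. Messages are needed only for transfers between the parties, for evaluations, and for announcing the result. By (3.15),

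$$T+n\le\frac{wQ}{\lambda}+\frac{4nQ}{Q_{Hg}}+2n .$$

Take $Q=c_1Q_0$, with $c_1>0$ small in terms of $d$. For large $n$ the right side is at most $\ell^2$, so the protocol is admissible. It has at most $2T\le2n^2$ rounds, and we pad it to exactly $2n^2$. Lemma 3.7 gives

$$\overline\Gamma\le\frac{\ln(2n^2+3)}{c_1Q_0}\qquad\text{for }\nu=2n^2+3. \tag{3.17}$$

Alternatively, take $Q=Q_{Hg}/2$. Instruction $t_j$ is an evaluation, so a branch of cost at most $Q$ is empty and its result is constant. Party 1 can announce it in one round. Lemma 3.7 now gives

$$\overline\Gamma\le\frac{2\ln4}{Q_{Hg}}\qquad\text{for }\nu=4. \tag{3.18}$$

Use (3.17) if $Q_0\ge Q_{Hg}\ln n$, and (3.18) otherwise. □

THEOREM 3.10. *There are absolute constants $C$ and $\sigma_0$ with the following property. Let $m\ge n$ and $\sigma=n^2/m\ge\sigma_0$. For a suitable $\nu$, depending only on $\sigma$, every method in Model RAM$(m)$ almost surely satisfies*

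$$\overline\Gamma\le\frac{C(\ln\ln\sigma)^2}{n^2\ln\sigma} \tag{3.19}$$

*on the function (3.11), from every starting point with rational coordinates.*

*Proof.* Put

$$K=\left\lfloor\frac{\ln\sigma}{8\ln\ln\sigma}\right\rfloor,\qquad L=4K^2,\qquad Q=\frac{KN}2 .$$

Note that $\sigma\le n$. For large $\sigma$ we have $L+1\le(\ln\sigma)^2$, and so $(L+1)^K\le\sigma^{1/4}$. The integer (3.14) then satisfies

$$\ell^2\ge\frac{n^2\sigma^{-1/2}}{576}=\frac{m\sigma^{1/2}}{576}\ge5Km. \tag{3.20}$$

A branch of cost at most $Q$ contains at most $KN/2$ reads and at most $K/4$ evaluations. Cut it into $L$ consecutive, possibly empty, segments with at most $N/(4K)$ reads each. Let $Y_l$ be the set of pairs read in segment $l$, and apply Lemma 3.8.

Party 1 executes the segments in $A$, and party 2 executes the others. Each party knows all entries of $E$ needed for its reads. Control changes hands at most $2K$ times, and each time the $m$ registers are sent. Including the evaluations and the result, we obtain

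$$T+n\le2Km+Kn+2n\le5Km .$$

The protocol is admissible by (3.20), and $R=13K$ rounds suffice. Lemma 3.7 yields $\overline\Gamma\le2\ln(13K+3)/(KN)$, which implies (3.19). □

*Remark 3.11.* Rational starting points exist arbitrarily near $x^*$, so both theorems bound $\Gamma^*$. The distribution of the test function does not depend on the method. By Fubini's theorem, the bounds therefore also hold for measurable randomized methods. Ill-conditioning plays no part: every Hessian of the test function has condition number at most 4.

## 4. An Optimal Algorithm and Its Efficiency

We use the following published result, which is [9, Theorem 3.9] with the parameters $l_i=\alpha_i=2^i$. A cycle of Algorithm CF-PCG consists of one Newton step by $LDL^T$ factorization, followed by $p$ inexact Newton steps. The $i$-th of these uses at most $2^i$ PCG subiterations, preconditioned by that factorization, and stops earlier if the residual norm is at most the square of the gradient norm. Under (A1) and (A2) the algorithm converges locally, and

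$$\Gamma\ge\frac{\ln2^{p+1}}{Q_D+(p+1)Q_{Hg}+(2^{p+1}-2)Q_I}. \tag{4.1}$$

Here $Q_D$ and $Q_I$ bound the costs of a factorization step and of one subiteration. The proof in [9] does not depend on the unit in which these costs are measured.

THEOREM 4.1. *On the line and in the plane, Algorithm CF-PCG can be implemented so that, under (A1) and (A2) and from every $x^0$ sufficiently near $x^*$,*

$$\Gamma\ge\frac{c\ln n}{n^3+Q_{Hg}\ln n},$$

*where $n\ge2$ and $c>0$ is an absolute constant.*

*Proof.* Store entry $(i,k)$ of every matrix in $h(i,k)$, and store vectors and scalars in $h(1,1)$. We check that each of the following *basic operations* costs $O(n^2)$:

* multiplying a vector by a matrix or its transpose;
* a triangular solve;
* a rank-one update;
* fetching or storing $O(n)$ matrix entries.

On the line take $h(i,k)=(k-1)n+i$. Each basic operation can be performed column by column, forwards or backwards, while carrying $O(n)$ numbers. A trip along the $n^2$ homes and back with this load takes $O(n^2)$ transfers.

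In the plane take $h(i,k)=(i,k)$. Moving one number between two homes costs $O(n)$. A basic operation sends each of $O(n)$ numbers to a home or along a row or column, and accumulates $O(n)$ sums along rows or columns. This again takes $O(n^2)$ transfers. In both models the arithmetic costs $O(n^2)$, since $\tau\le1$.

A subiteration consists of $O(1)$ basic operations and $O(n)$ further arithmetic operations. A factorization step consists of $O(n)$ basic operations. Hence $Q_I=O(n^2)$ and $Q_D=O(n^3)$. Take $p=\lfloor\log_2n\rfloor$ in (4.1). □

THEOREM 4.2. *There are absolute positive constants $c,C,n_0$ such that, on the line and in the plane, for all $n\ge n_0$, $Q_{Hg}\ge n^2$ and $\tau\in(0,1]$,*

$$\frac{c\ln n}{n^3+Q_{Hg}\ln n}\le\Gamma^*\le\frac{C\ln n}{n^3+Q_{Hg}\ln n}. \tag{4.2}$$

*Algorithm CF-PCG achieves the left-hand bound.*

*Proof.* In both models $n^{2+2/d}/w=n^3\le nQ_{Hg}$, so $Q_0=n^3$. Combine Theorem 3.9, Remark 3.11 and Theorem 4.1. □

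When $n^2\le Q_{Hg}\le n^3/\ln n$, the ratio of $\Gamma^*$ to Newton's guarantee is thus of exact order $\ln n$. In these models, the logarithmic gain found in [9] is the largest possible. For $Q_{Hg}$ of order $n^2$, Shamanskii's method [13] attains the same order. Algorithm CF-PCG attains it throughout the range, because a cycle needs only $O(\ln n)$ evaluations.

The next result returns to conventional operation counts and to the other preconditioners mentioned in [9].

COROLLARY 4.3. *Fix $\beta\ge1$. Consider a method with unlimited storage and no charge for data movement. It may process scalars and vectors by arbitrary arithmetic and tests, each operation being charged at least some fixed positive amount. It handles $n\times n$ matrices only through the following operations:*

(1) *evaluations, charged $Q_{Hg}\ge n^2$, with each of which up to $\beta n$ prescribed Hessian entries may be copied to scalars;*

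(2) *products of a matrix or its transpose with a vector, triangular solves using a stored triangle and a given diagonal, rank-one updates, and linear combinations of two matrices, each charged at least $n^2/4$;*

(3) *matrix products and $LDL^T$ factorizations, each charged at least $n^3/6$.*

*For $n\ge n_0$, the efficiency that it can guarantee under (A1) and (A2) is at most $C_\beta\ln n/(n^3+Q_{Hg}\ln n)$, where $C_\beta$ depends only on $\beta$.*

*Proof.* Simulate the method on the line as in Theorem 4.1, with $\tau$ no larger than the scalar charge. A matrix product is a sum of $n$ rank-one matrices, and a linear combination only requires carrying its coefficients along the line. Every operation is simulated at a cost of at most $O(\beta)$ times its charge. Apply Theorem 3.9. □

This class contains Newton–Krylov methods preconditioned by SSOR, by a band of fixed width, or by an incomplete Cholesky factor on a prescribed pattern of $O(n)$ entries. It also contains quasi-Newton and Newton–Schulz updates of a preconditioner, and all adaptive combinations of these devices.

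The bound can also be stated for the order of convergence.

COROLLARY 4.4. *Let $m\ge n\ge n_0$. Suppose that each iteration of a method makes one evaluation, a bounded number of arithmetic operations and tests, and at most $s\ge1$ sweeps over the Hessian positions, in one fixed order or its reverse. The method may keep unlimited data at each position, but it carries at most $m$ numbers from one position to the next. Then the R-order that it can guarantee under (A1) and (A2) is at most*

$$\exp\big(C\,s\,m\ln n/n^2\big),$$

*where $C$ is absolute.*

*Proof.* Use Model GRID$(1,m)$ with the homes in the given order and $Q_{Hg}=n^2$. Choose $\tau$ so small that the arithmetic of an iteration costs at most 1. An iteration then costs $O(sn^2)$, and $Q_0=n^4/m$. By Theorem 3.9, the logarithm of the R-order is at most $O(sn^2)\cdot m\ln n/n^4$. □

In particular, a bounded number of sweeps carrying a bounded number of vectors can guarantee only the order $1+O(\ln n/n)$, even when the exact Hessian is supplied at every iteration.

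## 5. Concluding Remarks

The results are asymptotic in two ways. The coefficient (2.1) describes the limit of high accuracy in exact arithmetic. In addition, the constants produced by Lemma 3.8 are very large, and we have not tried to reduce them. We determine the order of the best ratio to Newton's method, but not whether the coefficient $1/\ln2$ obtained in [9] is optimal.

The test functions satisfy (A1) and (A2) but are not analytic, and their Hessians are dense. Analytic and sparse problems would need separate arguments.

Finally, we have not determined the best efficiency on a random-access machine with unlimited storage, where the complexity of matrix multiplication enters. With limited storage, Theorem 3.10 excludes quadratic convergence at $O(n^2)$ cost per step, but we do not expect that bound to be sharp.

## References

1. Abelson, H. (1980), Lower bounds on information transfer in distributed computations, *Journal of the ACM* 27, 384–392.
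2. Alon, N. and Maass, W. (1988), Meanders and their applications in lower bounds arguments, *Journal of Computer and System Sciences* 37, 118–129.
3. Arjevani, Y. and Shamir, O. (2015), Communication complexity of distributed convex learning and optimization, arXiv:1506.01900.
4. Ballard, G., Demmel, J., Holtz, O. and Schwartz, O. (2011), Minimizing communication in numerical linear algebra, *SIAM Journal on Matrix Analysis and Applications* 32, 866–901.
5. Braverman, M., Hazan, E., Simchowitz, M. and Woodworth, B. (2019), The gradient complexity of linear regression, arXiv:1911.02212.
6. Brent, R. (1973), Some efficient algorithms for solving systems of nonlinear equations, *SIAM Journal on Numerical Analysis* 10, 327–344.
7. Brent, R., Winograd, S. and Wolfe, P. (1973), Optimal iterative processes for root-finding, *Numerische Mathematik* 20, 327–341.
8. Deng, N.Y. and Wang, Z.Z. (2000), Theoretical efficiency of an inexact Newton method, *Journal of Optimization Theory and Applications* 105, 97–112.
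9. Deng, N., Xue, Y., Zhang, J. and Zhong, P. (2005), An inexact Newton method derived from efficiency analysis, *Journal of Global Optimization* 31, 287–315.
10. Dereziński, M., Epperly, E.N. and Meyer, R.A. (2026), The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.
11. Luo, Z.-Q. and Tsitsiklis, J.N. (1993), On the communication complexity of distributed algebraic computation, *Journal of the ACM* 40, 1019–1047.
12. Savage, J.E. (1981), Area-time tradeoffs for matrix multiplication and related problems in VLSI models, *Journal of Computer and System Sciences* 22, 230–242.
13. Shamanskii, V.E. (1967), A modification of Newton's method, *Ukrainian Mathematical Journal* 19, 118–122.
14. Strassen, V. (1969), Gaussian elimination is not optimal, *Numerische Mathematik* 13, 354–356.
15. Thompson, C.D. (1979), Area-time complexity for VLSI, *Proceedings of the 11th ACM Symposium on Theory of Computing*, 81–88.
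16. Zhang, X., Chen, L., Liu, C. and Zhang, J. (2026), Near-optimal convex optimization with lazy second-order oracles, arXiv:2610.03222.
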